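# Sufficient Canonical Correlation Analysis Without Linear Regressions, Up to the Optimal Reduced Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sufficient canonical correlation analysis (S-CCA) reduces two views of dimensions $p$ and $q$ to dimensions $d_1$ and $d_2$ before CCA is applied. Guo, Ding, Liu and Xue proved that the reduction loses no correlation when each view has a linear regression on the other. We remove the linearity assumption. For log-concave views and most pairs of subspaces, the loss in every squared canonical correlation is at most of order $d_1/p+d_2/q$, up to logarithmic factors. The bound is uniform over all joint distributions for which the reduction is sufficient. In particular, the loss vanishes when $d_1=o(p)$ and $d_2=o(q)$, whereas earlier results on approximate linearity require $d_1=o(\log p)$. For uniformly log-concave views there are no logarithmic factors. An example shows that both the rate and the range of dimensions are optimal.**

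***Index Terms*—Canonical correlation analysis, sufficient dimension reduction, nonlinear regression, log-concave distributions, random subspaces.**

## I. Introduction

Canonical correlation analysis (CCA) [1] finds the most correlated linear combinations of two centered random vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$. It overfits when $p$ and $q$ are large. Guo, Ding, Liu and Xue [2] therefore proposed sufficient CCA (S-CCA), which applies CCA to $B_1^T\mathbf x\in\mathbb R^{d_1}$ and $B_2^T\mathbf y\in\mathbb R^{d_2}$, where

$$E(\mathbf y|\mathbf x)=E(\mathbf y|B_1^T\mathbf x),\qquad E(B_1^T\mathbf x|\mathbf y)=E(B_1^T\mathbf x|B_2^T\mathbf y).\tag{1}$$

Their Theorem 1 states that S-CCA retains the optimal correlation and directions, provided that $E(\mathbf y|\mathbf x)$ and $E(\mathbf x|\mathbf y)$ are also linear.

This proviso excludes the nonlinear relationships for which sufficient dimension reduction was designed, and it cannot simply be deleted. Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and take

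$$\mathbf x=(Z_1,\;Z_1^2-1+\sigma Z_2),\qquad \mathbf y=(Z_1^2-1,\;Z_3),\qquad B_1=B_2=(1,0)^T.$$

Then (1) holds and S-CCA finds correlation zero, although the true canonical correlation tends to one as $\sigma\to0$.

Three groups of earlier results bear on this difficulty. The first moves the linearity assumption inside one view. If $E(\mathbf x|B_1^T\mathbf x)$ is exactly linear, least-squares directions lie in the sufficient subspace, whatever the link function [3], [4]. Requiring this for every $B_1$ amounts to elliptical symmetry.

The second group shows that such linearity holds approximately for most $B_1$. Hall and Li [5] and Leeb [6] treated $d_1=1$. The strongest result we know is that of Steinberger and Leeb [7], whose error bounds vanish for $d_1=o(\log p)$ under moment and density conditions.

The third group studies conditional laws under random measurements. Reeves [8] and Reeves and Pfister [9] add one Gaussian measurement at a time and apply a central limit theorem to the current posterior. Eldan's localization [10] decomposes a log-concave law into uniformly log-concave ones. The Kannan–Lovász–Simonovits (KLS) conjecture, which motivated that method, was recently proved [11]. These works do not concern CCA, but we borrow from them.

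In this paper we show that, for log-concave views and most subspaces, condition (1) alone gives

$$0\le\rho_k^2-\tilde\rho_k^2\lesssim\frac{d_1}{p}+\frac{d_2}{q}\qquad\text{for every }k.$$

Here $\rho_k$ and $\tilde\rho_k$ are the canonical correlations before and after the reduction. The bound holds as written for uniformly log-concave views, and up to logarithmic factors for all log-concave views. The admissible range $d_1=o(p)$ is optimal. It reaches far into a regime where $E(\mathbf x|B_1^T\mathbf x)$ is not close to linear in mean square. Our distributional assumptions and those of [7] are not nested, but both cover, for example, independent log-concave coordinates.

Section II identifies the quantity that governs the loss. Section III proves the upper bounds, Section IV shows their sharpness, and Section V concludes.

## II. S-CCA without linearity

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of $\mathbf x$ and $\mathbf y$, assumed nonsingular, and let $B_i$ have rank $d_i$. The vectors $\xi=\Sigma_1^{-1/2}\mathbf x$ and $\eta=\Sigma_2^{-1/2}\mathbf y$ are *isotropic*, that is, centered with identity covariance. Let $P_i$ be the orthogonal projector onto the range of $\Sigma_i^{1/2}B_i$. Conditioning on $B_1^T\mathbf x$ is then the same as conditioning on $P_1\xi$, and likewise for the other view.

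For any projector $P$ we write $Q=I-P$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes positive absolute constants that may change from line to line.

Put $R=E\xi\eta^T$. The $\rho_k$ are the singular values of $R$, and the $\tilde\rho_k$ are those of $P_1RP_2$. The singular vectors are the canonical directions in whitened coordinates. Define

$$M_\xi(P)=\mathrm{Var}\big(E(Q\xi|P\xi)\big),\qquad \nu_\xi(P)=\|M_\xi(P)\|.\tag{2}$$

We call $\nu_\xi(P)$ the *leakage* of $P$. It is the largest share of the variance of a discarded direction that can be predicted from the retained ones. It depends on one view only.

The results of [5]–[7] control the length of $E(Q\xi|P\xi)$, whose mean square is the trace of $M_\xi(P)$. We shall see that CCA is sensitive only to the largest eigenvalue, which can be much smaller. The difficulty is that the corresponding eigenvector depends on $P$, so one cannot fix a direction and average over $P$.

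## III. Theoretical analysis

The analysis has two steps. Theorem 1 bounds the loss by the leakage, for arbitrary distributions. Theorem 2, the main result, bounds the leakage.

Assume (1), and consider the nonlinear parts of the two regressions,

$$r_1=E(\eta|\xi)-R^TP_1\xi,\qquad r_2=E(P_1\xi|\eta)-P_1RP_2\eta.$$

They are the residuals of $E(\eta|\xi)$ and $E(P_1\xi|\eta)$ after linear regression on $P_1\xi$ and $P_2\eta$. Hence $\lambda_i=\|\mathrm{Var}(r_i)\|\le1$.

**Theorem 1.** *Assume (1), and let $D=\lambda_1\nu_\xi(P_1)+\lambda_2\nu_\eta(P_2)$. Then*

$$0\le\rho_k^2-\tilde\rho_k^2\le D\qquad\text{for every }k.$$

*If $\rho_k>\rho_{k+1}$, then in each whitened view the largest angle between the leading $k$-dimensional subspaces of CCA and S-CCA has sine at most $\sqrt D/(\rho_k-\rho_{k+1})$.*

*Proof.* The vectors $Q_1\xi$ and $P_1\xi$ are uncorrelated, and $r_1$ is a function of $P_1\xi$ by (1). Thus

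$$Q_1R=E[Q_1\xi\,r_1^T]=E[E(Q_1\xi|P_1\xi)\,r_1^T].$$

The Cauchy–Schwarz inequality gives $\|Q_1R\|^2\le\lambda_1\nu_\xi(P_1)$. In the same way, $\|P_1RQ_2\|^2\le\lambda_2\nu_\eta(P_2)$. The first claim follows from Weyl's inequality applied to

$$R^TR=R^TP_1R+R^TQ_1R,\qquad P_1RR^TP_1=P_1RP_2R^TP_1+P_1RQ_2R^TP_1.$$

Next, $R-P_1RP_2=Q_1R+P_1RQ_2$, and the two summands have orthogonal ranges. So $\|R-P_1RP_2\|^2\le D$. Since $\tilde\rho_{k+1}\le\rho_{k+1}$, Wedin's $\sin\Theta$ theorem [12] gives the second claim. □

Suppose that the views have densities, as in [2], and that both regressions are linear. Then $r_1=R^TQ_1\xi$ is a function of $P_1\xi$, which forces $r_1=0$. Similarly $r_2=0$. Theorem 1 of [2] is therefore the case $\lambda_1=\lambda_2=0$. The case of zero leakage is the argument of [3], [4].

To bound the leakage we need some standard facts. Call a law *$K$-uniformly log-concave* if it has a density $e^{-V}$ with $V(x)-|x|^2/(2K)$ convex, where $V$ may take the value $+\infty$. Its conditional laws on affine subspaces have the same property. It satisfies the Poincaré and concentration inequalities [13], [14]

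$$\mathrm{Var}\,h\le K\,E|\nabla h|^2,\qquad \Pr(|h-Eh|\ge t)\le2e^{-t^2/(2K)},\tag{3}$$

the second for 1-Lipschitz $h$. In particular, $\mathrm{Var}\,F\preceq KI$ for every 1-Lipschitz map $F$.

Linear images of log-concave laws are log-concave. In a fixed dimension $m$, isotropic log-concave densities are bounded by $c_me^{-|z|/c_m}$, and for $m=1$ they are also bounded by $1$ [15].

The first lemma compares a section of a law with the whole law. Its proof adapts the Maurey–Bobkov–Ledoux derivation of transport inequalities from the Prékopa–Leindler inequality [14].

**Lemma 1.** *Let $\xi\sim\mu$ be $K$-uniformly log-concave in $\mathbb R^n$, and let $P$ be a fixed projector of rank $k<n$. Let $f$ be the density of $P\xi$, and put $\Lambda(z)=\log(\sup f/f(z))$. Let $\mu_z$ be the law of $\xi$ given $P\xi=z$, and let $W(z)$ be its quadratic Wasserstein distance from $\mu$. Then*

$$Ee^{\Lambda/2}\le2^k,\qquad W^2\le4K(\Lambda+2k),\qquad EW^2\le16Kk.\tag{4}$$

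*For every 1-Lipschitz map $F$, with the subscript $z$ referring to $\mu_z$,*

$$\begin{gathered}|E_zF-EF|\le W,\qquad\big|\sqrt{\mathrm{tr}\,\mathrm{Var}_z\xi}-\sqrt{\mathrm{tr}\,\mathrm{Var}\,\xi}\big|\le W,\\ \|\mathrm{Cov}_z(F,\xi)-\mathrm{Cov}(F,\xi)\|_F\le2\sqrt K\,W.\end{gathered}\tag{5}$$

*Proof.* Integrate $\sqrt{f(z_0)f(z)}\le f((z_0+z)/2)$ over $z$ and take the supremum over $z_0$. This gives $Ee^{\Lambda/2}\le2^k$, and hence $E\Lambda\le2k$.

Let $u,v$ be bounded continuous functions with $u(x)+v(x')\le|x-x'|^2/(4K)$. Uniform convexity gives

$$\tfrac12[u(x)-V(x)]+\tfrac12[v(x')-V(x')]\le-V\big(\tfrac{x+x'}2\big).$$

Apply the Prékopa–Leindler inequality to the sections over $z$, $z'$ and their midpoint:

$$f(z)f(z')\int e^ud\mu_z\int e^vd\mu_{z'}\le(\sup f)^2.$$

Take logarithms, use Jensen's inequality and average over $z'\sim f$. The result is $\int u\,d\mu_z+\int v\,d\mu\le\Lambda(z)+2k$. Kantorovich duality now proves (4).

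For (5), take an optimal coupling $\xi'\sim\mu_z$, $\xi\sim\mu$. Write $F'=F(\xi')$ and denote centering by a bar. The first two bounds follow from the triangle inequality in $L^2$. The difference of the covariances equals

$$E[(\bar F'-\bar F)\bar\xi'^T]+E[\bar F(\bar\xi'-\bar\xi)^T].$$

Each term has Frobenius norm at most $\sqrt KW$, because $\|Eab^T\|_F^2\le\|Ebb^T\|\,E|a|^2$ for random vectors $a,b$. □

The second lemma shows that one random measurement moves a conditional mean almost linearly. We use the two-copy calculation of [5], [6], [8]. What matters here is the order $\epsilon^2$ of the error.

**Lemma 2.** *There is an absolute $\epsilon_0>0$ with the following property. Let $X\in\mathbb R^n$ be centered and $\epsilon$-uniformly log-concave, with $E|X|^2=1$ and $\epsilon\le\epsilon_0$. Let $F$ be a 1-Lipschitz map with $EF(X)=0$, and put $\Gamma=\mathrm{Var}\,X$ and $L=E[F(X)X^T]$. Let $g$ be an independent standard Gaussian vector, $s=g^TX$, and $\mathcal E=\{1/2\le g^T\Gamma g\le2\}$. Then*

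$$E\big|E(F(X)|g,s)-1_{\mathcal E}\,sLg\big|^2\le c\epsilon^2.$$

*Proof.* The matrices $\Gamma$, $\mathrm{Var}\,F$ and $L$ have norm at most $\epsilon$, and $E|F|^2\le1$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le8\,\mathrm{tr}\,\Gamma^2\le8\epsilon$. By Lemma 1 with $k=1$, the event $\mathcal E^c$ contributes at most $128\epsilon^2$.

*Step 1: Reduction to two integrals.* Let $\phi_v$ be the $N(0,v)$ density and $\phi=\phi_1$. For fixed $g$, let $f$ be the density of $s$, and put

$$m(s)=f(s)E(F|g,s),\qquad r(s)=E(F|g,s)-sLg.$$

On $\mathcal E$ we have $f\le2$, $f(s)\le ce^{-|s|/c}$ and $|Lg|^2\le\epsilon\,g^T\Gamma g\le2\epsilon$. Lemma 1 therefore gives

$$|r(s)|^2\le c\epsilon\,[1+s^2+\log(2/f(s))].\tag{6}$$

Let $T=\epsilon^{-1/4}$. By (6), $\int_{|s|>T}|r|^2f\le c\epsilon^2$.

Where $f\ge\phi/2$, write $fr=(m-s\phi Lg)-s(f-\phi)Lg$ to obtain

$$|r|^2f\le4|m-s\phi Lg|^2/\phi+8\epsilon s^2(f-\phi)^2/\phi.$$

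Where $f<\phi/2$, use (6) and the monotonicity of $t\log(2/t)$ on $(0,2/e)$ to obtain

$$|r|^2f\le c\epsilon(1+s^2)\phi\le4c\epsilon(1+s^2)(f-\phi)^2/\phi.$$

Let $d\pi=1_{[-T,T]}(s)\,e^{2s^2/3}ds$. Since $(1+s^2)/\phi\le ce^{2s^2/3}$, it suffices to prove

$$U_0:=E_g\!\int(f-\phi)^2d\pi\le c\epsilon,\qquad U_1:=E_g\!\int|m-s\phi Lg|^2d\pi\le c\epsilon^2.\tag{7}$$

*Step 2: Two copies.* Let $X'$ be an independent copy of $X$, and set

$$\alpha=|X|^2-1,\quad\alpha'=|X'|^2-1,\quad\beta=X^TX',\quad\omega=F(X)^TF(X').$$

Let $\mathcal C$ be the cube $[-1/10,1/10]^3$. Apply (3) to $|X|$, and to $\beta$ conditionally on $X'$. This shows that $|X|$ has bounded moments of every fixed order, and that

$$E|(\alpha,\alpha',\beta)|^6\le c\epsilon^3,\qquad\Pr\big((\alpha,\alpha',\beta)\notin\mathcal C\big)\le ce^{-1/(c\epsilon)}.\tag{8}$$

Also $E\alpha^2\le4\epsilon$ and $E\omega^2=\|\mathrm{Var}\,F\|_F^2\le\epsilon$.

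Let $\Pi$ project onto the orthogonal complement of $X'$, and let $\ell=|\Pi X|\le|X|$. We claim that $E\ell^{-8}\le c$. Fix $X'$, put $\Gamma'=\Pi\Gamma\Pi$, and let $G$ be an independent $9\times n$ standard Gaussian matrix. Then

$$\mathrm{tr}\,\Gamma'\ge1-\epsilon,\qquad E\|G\Gamma'G^T-(\mathrm{tr}\,\Gamma')I\|_F^2\le90\epsilon.$$

So $\mathcal A=\{G\Gamma'G^T\succeq I/2\}$ has probability at least $3/4$ if $\epsilon_0$ is small. For fixed $v\ne0$, the event $|Gv|\le6|v|$ also has probability at least $3/4$. Hence $|v|^{-8}\le cE_G[1_{\mathcal A}|Gv|^{-8}]$. For $G\in\mathcal A$, the log-concave vector $G\Pi X\in\mathbb R^9$ has density at most $c$, so $E_X|G\Pi X|^{-8}\le c$. The claim follows.

Let $\chi_s$ be the density at $(s,s)$ of the centered normal law with variances $1+\alpha$, $1+\alpha'$ and covariance $\beta$. Define

$$\Psi_0(\alpha,\alpha',\beta)=\int\big[\chi_s-2\phi\phi_{1+\alpha}+\phi^2\big]d\pi,$$

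$$\Psi_1(\alpha,\alpha',\beta)=\int\Big[\chi_s+\beta s^2\phi\Big(\phi-\frac{2\phi_{1+\alpha}}{1+\alpha}\Big)\Big]d\pi.$$

We have $\chi_s\le(\ell|X'|)^{-1}$, $\phi_{1+\alpha}\le\ell^{-1}$ and $|F(X)|\le1+|X|$. Therefore

$$|\Psi_0|+|\omega\Psi_1|\le cTe^{T^2}Z,\qquad Z=(1+|X|+|X'|)^4(1+\ell^{-1}+|X'|^{-1})^2,\tag{9}$$

and $EZ^2\le c$. The bound (9) persists if $\alpha$ and $\alpha'$ are increased by any $h>0$.

Now replace $f$ and $m$ in (7) by their convolutions with $\phi_h$, namely $E_X\phi_h(s-g^TX)$ and $E_X[F(X)\phi_h(s-g^TX)]$. Expand the squares and integrate over $g$, using

$$E_g[g\,\phi_h(s-g^TX)]=\frac{s\,\phi_{1+\alpha+h}(s)}{1+\alpha+h}X,\qquad F(X)^TLX=E_{X'}\,\omega\beta,\qquad\|L\|_F^2=E\,\omega\beta.$$

The two integrals become $E\Psi_0$ and $E\omega\Psi_1$, evaluated at $(\alpha+h,\alpha'+h,\beta)$. Let $h\to0$. Fatou's lemma on one side and dominated convergence on the other give

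$$U_0\le E\Psi_0,\qquad U_1\le E\omega\Psi_1.$$

*Step 3: Taylor expansion.* On $\mathcal C$, the covariance matrix defining $\chi_s$ has eigenvalues in $[0.8,1.2]$. The integrands of $\Psi_0,\Psi_1$ and their derivatives up to order three are thus bounded by a fixed polynomial in $|s|$ times $e^{-5s^2/6}$. Since $5/6>2/3$, the corresponding derivatives of $\Psi_0,\Psi_1$ are at most $c$ on $\mathcal C$, whatever $T$ is.

Replace $\Psi_0$ and $\Psi_1$ by their Taylor polynomials at the origin, of degrees one and two respectively. By (8) and $E\omega^2\le\epsilon$, the resulting errors on $\mathcal C$ are at most $c\epsilon$ for $E\Psi_0$ and $c\epsilon^2$ for $E\omega\Psi_1$. By (8), (9) and Cauchy–Schwarz, the errors outside $\mathcal C$ are at most $cTe^{T^2-1/(c\epsilon)}\le c\epsilon^2$.

We have $\Psi_0(0)=0$, and $\alpha,\alpha',\beta$ are centered. Hence $U_0\le c\epsilon$.

In $\Psi_1$ the coefficient of $\beta$ vanishes, because $\partial_\beta\chi_s=s^2\phi^2$ at the origin. The monomials $1,\alpha,\alpha',\alpha^2,\alpha'^2$ contribute nothing to $E\omega\Psi_1$, because $EF=0$. For $\alpha\alpha'$ and $\alpha\beta$, inequality (3) gives

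$$E\omega\alpha\alpha'=|E\alpha F|^2\le\epsilon E\alpha^2\le4\epsilon^2,$$

$$|E\omega\alpha\beta|=|\mathrm{Cov}(\alpha,F^TLX)|\le(4\epsilon)^{1/2}\big[\epsilon E(|LX|+|L^TF|)^2\big]^{1/2}\le4\epsilon^2.$$

The term $\alpha'\beta$ is symmetric. Finally, $E\omega\beta^2=\sum_i\|H_i\|_F^2$ with $H_i=E[F_iXX^T]$. By (3),

$$\|H_i\|_F^2=\mathrm{Cov}(F_i,X^TH_iX)\le2\epsilon(EF_i^2)^{1/2}\|H_i\|_F.$$

So $E\omega\beta^2\le4\epsilon^2$, and (7) is proved. □

The next lemma adds up the effects of $d$ measurements in operator norm, without a logarithmic loss.

**Lemma 3.** *Let $(\mathcal F_k)$ be a filtration. For $0\le k<d$, let $g_{k+1}$ be a standard Gaussian vector that is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Let $A_k$ be an $\mathcal F_k$-measurable matrix with $\|A_k\|\le a$. Put $v_k=A_kg_{k+1}$ and $b=\max_k\|A_k\|_F^2$. Then*

$$E\Big\|\sum_{k<d}v_kv_k^T\Big\|\le8Eb+16a^2d\log5.$$

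*Proof.* For a fixed vector $S$, a fixed matrix $A$ with $\|A\|\le a'$, and $t>0$ with $2ta'^2<1$, Gaussian integration gives

$$Ee^{t|S+Ag|^2}=\frac{\exp\big(tS^T(I-2tAA^T)^{-1}S\big)}{\det(I-2tAA^T)^{1/2}}\le\exp\frac{t(|S|^2+\|A\|_F^2)}{1-2ta'^2}.$$

Fix a unit vector $u=(u_0,\dots,u_{d-1})$. Put $S_k=\sum_{j<k}u_jv_j$ and $1/t_k=2a^2(1+\sum_{j<k}u_j^2)$. Then $t_{k+1}/(1-2t_{k+1}u_k^2a^2)=t_k$, so

$$\exp\Big(t_k|S_k|^2-\sum_{j<k}t_ju_j^2\|A_j\|_F^2\Big)$$

is a supermartingale. It follows that $E\exp[(|S_d|^2-2b)/(4a^2)]\le1$.

Let $u$ range over a $1/2$-net of the unit sphere with at most $5^d$ points. Jensen's inequality gives $E\max_u|S_d|^2\le2Eb+4a^2d\log5$. The norm in the statement is at most $4\max_u|S_d|^2$. □

We now reveal a random subspace one direction at a time, as in [9]. A *uniform* projector is one whose law is invariant under rotations.

**Lemma 4.** *Let $\xi\in\mathbb R^p$ be $K$-uniformly log-concave with $\mathrm{tr}\,\mathrm{Var}\,\xi\ge p/2$. Let $F$ be a 1-Lipschitz map and $L=\mathrm{Cov}(F(\xi),\xi)$. For a projector $P$, let $\Omega(P)$ be the least nonnegative number such that*

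$$\mathrm{Var}\big(E(F(\xi)|P\xi)\big)\preceq48\,LPL^T+\Omega(P)I.$$

*If $P$ is uniform of rank $d<p$, then $E\,\Omega(P)\le cK^2d/p$.*

*Proof.* Since $\Omega\le K$, we may assume $Kd\le c_0p$, where $c_0=\min(1/256,\epsilon_0/8)$.

Let $G=(g_1,\dots,g_d)$ be independent standard Gaussian vectors, independent of $\xi$, and let $P$ project onto their span. Let $\Pi_k$ project onto the orthogonal complement of $g_1,\dots,g_k$, and put $w_k=\Pi_kg_{k+1}$. Let $\mathcal F_k$ be generated by $g_j$ and $g_j^T\xi$ for $j\le k$. A subscript $k$ will denote conditioning on $\mathcal F_k$. Set

$$\tau_k=\mathrm{tr}\,\mathrm{Var}_k\,\xi,\qquad L_k=\mathrm{Cov}_k(F,\xi),\qquad\Delta_k=E_{k+1}F-E_kF.$$

Let $\Lambda_k,W_k$ be the quantities of Lemma 1 for the span of $g_1,\dots,g_k$, with $\Lambda_0=W_0=0$. By (5), $\tau_k<p/8$ implies $W_k^2>p/8$. So (4) and Markov's inequality give

$$\Pr(\tau_k<p/8)\le e^{2d-p/(64K)}\le cK/p.\tag{10}$$

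Moreover $E\max_{k<d}\Lambda_k\le2\log\sum_{k<d}2^k\le2d$. By (4) and (5),

$$E\max_{k<d}\|L_k-L\|_F^2\le cK^2d.\tag{11}$$

When $\tau_k\ge p/8$, apply Lemma 2 conditionally on $\mathcal F_k$, within the range of $\Pi_k$. Use the vector $X=(\xi-E_k\xi)/\sqrt{\tau_k}$, the map $(F-E_kF)/\sqrt{\tau_k}$, the Gaussian vector $w_k$, and $\epsilon=K/\tau_k\le\epsilon_0$. In this case put $\zeta_k=1_{\mathcal E}\,w_k^TX/\sqrt{\tau_k}$. When $\tau_k<p/8$, put $\zeta_k=0$. In both cases define $v_k$ and $r_k$ by

$$\Delta_k=\zeta_kLw_k+\zeta_kv_k+r_k,\qquad v_k=(L_k-L)\Pi_kg_{k+1}.$$

In the first case Lemma 2 gives $E_k|r_k|^2\le cK^2/\tau_k$. In the second, Lemma 1 applied to the current section gives $E_k|r_k|^2\le16K$. Using (10) and the definition of $\mathcal E$, we obtain

$$E|r_k|^2\le cK^2/p,\qquad E(\zeta_k^2|\mathcal F_k,G)\le16/p.$$

Given $G$, the $\Delta_k$ are martingale differences with sum $E(F|P\xi)-EF$. Hence, for fixed $G$,

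$$\mathrm{Var}\big(E(F|P\xi)\big)\preceq\frac{48}pL\Big(\sum_kw_kw_k^T\Big)L^T+\frac{48}pE\Big(\sum_kv_kv_k^T\Big|G\Big)+3\sum_kE(r_kr_k^T|G).$$

The second term has expected norm at most $cK^2d/p$, by Lemma 3 with $a=2K$ and by (11). The third term obeys the same bound.

The directions $w_k/|w_k|$ form an orthonormal basis of the range of $P$. They are independent of the lengths $|w_k|$, and $E|w_k|^2=p-k$. Thus $E(\sum_kw_kw_k^T|P)\preceq pP$. Averaging the last display over $G$ given $P$ completes the proof. □

To treat all log-concave laws, we quote three results.

- **(A)** There is an absolute constant $\kappa$ such that $\mathrm{Var}\,h(\xi)\le\kappa E|\nabla h(\xi)|^2$ for every isotropic log-concave $\xi$ and locally Lipschitz $h$ [11, Theorem 1.1].
- **(B)** Let $A$ be an $m\times n$ matrix with centered, jointly Gaussian entries, and let $\sigma^2=\max(\|EAA^T\|,\|EA^TA\|)$. Then $\Pr(\|A\|\ge t)\le(m+n)e^{-t^2/(2\sigma^2)}$ [16].
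- **(C)** For independent positive semidefinite $p\times p$ matrices $S_k$, with $p\ge2$, one has $E\|\sum_kS_k\|\le2\|\sum_kES_k\|+c\log p\cdot E\max_k\|S_k\|$ [17].

**Theorem 2.** *Let $\xi\in\mathbb R^p$ be isotropic and log-concave, and let $P$ be uniform of rank $d$, where $1\le d<p$. Then*

$$E\,\nu_\xi(P)\le c\,\frac{d+\log^2p}{p}\,\log^2\frac{ep}d.\tag{12}$$

*If $\xi$ is $K$-uniformly log-concave, then*

$$E\,\nu_\xi(P)\le cK^2\,\frac dp.\tag{13}$$

*Consequently, let $\mathbf x$ and $\mathbf y$ each have a log-concave law, and let $\varepsilon_1,\varepsilon_2$ be the bounds (12) or (13) for $(p,d_1)$ and $(q,d_2)$. For every $\delta\in(0,1)$ there are sets $\mathcal G_1,\mathcal G_2$ of projectors, each of uniform measure at least $1-\delta$ and determined by the marginal laws, with the following property. For every joint law with these marginals that satisfies (1) with $P_1\in\mathcal G_1$ and $P_2\in\mathcal G_2$,*

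$$0\le\rho_k^2-\tilde\rho_k^2\le D\le\frac{\lambda_1\varepsilon_1+\lambda_2\varepsilon_2}\delta\le\frac{\varepsilon_1+\varepsilon_2}\delta\qquad\text{for every }k.\tag{14}$$

*Proof.* For (13), apply Lemma 4 with $F(x)=x$. Then $L=I$ and $QPQ=0$, so $\nu_\xi(P)\le\Omega(P)$. The bound (14) follows from (12) or (13) by Markov's inequality and Theorem 1. It remains to prove (12).

*Step 1: A smoothing operator.* Put $K=16\kappa$ and $\theta=\xi+\sqrt K\gamma$, where $\gamma$ is an independent standard Gaussian vector. A subscript $\theta$ denotes conditioning on $\theta$. The conditional law of $\xi$ is $K$-uniformly log-concave. As in [10], [18], consider

$$\tilde h(\theta)=E_\theta h(\xi),\qquad\mathcal Th(x)=E\,\tilde h(x+\sqrt K\gamma).$$

We have $\nabla\tilde h=K^{-1}\mathrm{Cov}_\theta(\xi,h)$. By (3), $\mathcal T$ therefore does not increase Lipschitz constants.

Also $\nabla\mathcal Th(x)=K^{-1/2}E[\gamma\,\tilde h(x+\sqrt K\gamma)]$. For centered Lipschitz $h$, Bessel's inequality and (A) give

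$$E(\mathcal Th)^2\le\kappa K^{-1}E\tilde h^2\le Eh^2/16.$$

Let $F^{(0)}(x)=x$ and $F^{(j+1)}=\mathcal TF^{(j)}$, coordinatewise. Each $F^{(j)}$ is centered and 1-Lipschitz, with $\mathrm{Var}\,F^{(j)}\preceq16^{-j}I$. Put $J=\lceil\log(ep/d)\rceil$ and $F=\sum_{j<J}F^{(j)}$. Then $F$ is $J$-Lipschitz, $16^{-J}\le d/p$, and

$$\xi=F(\xi)-\mathcal TF(\xi)+F^{(J)}(\xi).$$

This is a discrete, truncated analogue of the construction of Stein kernels from a spectral gap [19].

Since $\mathcal TF(\xi)=E(\tilde F(\theta)|\xi)$, we have $E(F-\mathcal TF|P\xi)=E(F-\tilde F(\theta)|P\xi)$. Conditioning on $\theta$ as well can only increase the variance of this conditional mean. Hence

$$M_\xi(P)\preceq2\,Q\,E\big[\mathrm{Var}_\theta\big(E_\theta(F|P\xi)\big)\big]Q+2(d/p)I.\tag{15}$$

*Step 2: The conditional covariances.* Let $L_\theta=\mathrm{Cov}_\theta(F,\xi)$, so that $\|L_\theta\|\le JK$. Its mean is

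$$EL_\theta=E[(F-\mathcal TF)\xi^T]=I-E[F^{(J)}\xi^T],\qquad\text{so}\qquad\|EL_\theta-I\|\le4^{-J}.\tag{16}$$

For a fixed matrix $H$, let $\psi_\theta(x)=(F(x)-E_\theta F)^TH(x-E_\theta\xi)$. The gradient of $\mathrm{tr}(H^TL_\theta)$ in $\theta$ is $K^{-1}\mathrm{Cov}_\theta(\xi,\psi_\theta)$. By (3), its squared length is at most

$$K^{-1}\mathrm{Var}_\theta\,\psi_\theta\le E_\theta|\nabla\psi_\theta|^2\le4J^2K\|H\|_F^2.$$

The law of $\theta$ has Poincaré constant at most $\kappa+K\le2K$. Thus

$$\mathrm{Var}\,\mathrm{tr}(H^TL_\theta)\le8J^2K^2\|H\|_F^2.\tag{17}$$

The derivations of (16) and (17) also apply with $J=1$, when $L_\theta=\mathrm{Var}_\theta\,\xi$. They show that $\mathrm{tr}\,\mathrm{Var}_\theta\,\xi$ has mean at least $3p/4$ and variance at most $cp$. It is therefore below $p/2$ with probability at most $c/p$.

For those exceptional $\theta$, bound the conditional variance in (15) by $J^2KI$. For all other $\theta$, apply Lemma 4 to $F/J$. Define

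$$\bar L_\theta=L_\theta-EL_\theta,\qquad\Phi(S)=E[\bar L_\theta S\bar L_\theta^T],$$

with the expectation over $\theta$ only. Since $\|Q(EL_\theta)P\|^2\le d/p$ by (16), we obtain

$$E\,\nu_\xi(P)\le cJ^2d/p+cE\|\Phi(P)\|.\tag{18}$$

*Step 3: The remaining term.* Diagonalize the covariance of $\bar L_\theta$ in the Frobenius inner product. This gives $\Phi(S)=\sum_{i\le p^2}H_iSH_i^T$ with mutually orthogonal matrices $H_i$. By (17), $\|H_i\|_F^2\le cJ^2$.

For a standard Gaussian $g\in\mathbb R^p$, let $A$ be the matrix with columns $H_ig$. Then

$$\Phi(gg^T)=AA^T,\qquad EAA^T=\Phi(I)\preceq cJ^2I,\qquad EA^TA=\mathrm{diag}(\|H_i\|_F^2)\preceq cJ^2I.$$

For independent copies $g_1,\dots,g_d$, (B) and a union bound give $E\max_k\|\Phi(g_kg_k^T)\|\le cJ^2\log p$. Let $P$ project onto their span. Rotation invariance gives $E(\sum_kg_kg_k^T|P)=pP$. By Jensen's inequality and (C),

$$E\|\Phi(P)\|\le\frac1pE\Big\|\sum_k\Phi(g_kg_k^T)\Big\|\le cJ^2\,\frac{d+\log^2p}p.$$

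Together with (18), this proves (12). □

The right side of (12) tends to zero whenever $d=o(p)$. Taking $\delta=\sqrt{\varepsilon_1+\varepsilon_2}$ shows that, for $d_1=o(p)$ and $d_2=o(q)$, S-CCA asymptotically retains all canonical correlations outside a vanishing fraction of subspaces. By Theorem 1, it also retains the leading directions whenever the gap stays bounded away from zero. No smoothness of the regressions is needed, and the joint law need not be log-concave.

The KLS theorem (A) is used only for (12). With Klartag's earlier bound $\kappa\le c\log p$ [20], the same proof gives (12) with an additional factor $\log^3p$.

## IV. Examples

We test the bounds on an explicit distribution. Let $\mathbf x=\xi$ have independent coordinates, each a standardized half-normal variable. This law is 3-uniformly log-concave, and its coordinates have third moment $\mu_3>0$. Let $\mathbf b=(P_{11},\dots,P_{pp})^T$. For uniform $P$ of rank $d$, each $P_{ii}$ has the law $\mathrm{Beta}(d/2,(p-d)/2)$. Hence $E|\mathbf b|^2\le3d^2/p$ and $EP_{ii}^3\le15(d/p)^3$.

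### A. The rate and the range are optimal

**Theorem 3.** *Let $1\le d_1=d\le p/200$, and let $P_2$ be any projector in $\mathbb R^q$ of rank $1\le d_2<q$. For every $P_1$ in a set of uniform measure at least $1/2$, there is a standard Gaussian $\mathbf y\in\mathbb R^q$, defined jointly with $\xi$, such that (1) holds and*

$$\rho_1^2-\tilde\rho_1^2\ge\frac{d}{cp}.$$

*Proof.* Write $P=P_1$, and let $\mathbf 1$ be the all-ones vector. Since $E|P\mathbf 1|^2=d$, we have $E|\mathbf 1^TP\mathbf b|\le d\sqrt{3d/p}\le d/8$. By Markov's inequality and (13), with probability at least $1/2$ both $|\mathbf 1^TP\mathbf b|\le d/2$ and $\nu_\xi(P)\le cd/p$ hold. Fix such a $P$. Because $\mathbf 1^T\mathbf b=d$,

$$|Q\mathbf b|\ge\mathbf 1^TQ\mathbf b/\sqrt p\ge d/(2\sqrt p).$$

Let $h=(|P\xi|^2-d)/\sqrt d$. Independence of the coordinates gives $E\xi h=\mu_3\mathbf b/\sqrt d$. So $|EQ\xi h|\ge(\mu_3/2)\sqrt{d/p}$.

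By (3), $Eh^4\le c$. Let $h_T$ be $h$ clipped to $[-T,T]$. As $h-h_T$ is a function of $P\xi$,

$$|EQ\xi(h-h_T)|^2\le\nu_\xi(P)\,E(h-h_T)^2\le\frac{cd}{pT^2}.$$

For a large absolute constant $T$, it follows that $|EQ\xi h_T|\ge(\mu_3/4)\sqrt{d/p}$.

Draw a random sign $\sigma$ with $E(\sigma|\xi)=(h_T-Eh_T)/(2T)$. Choose coordinates in $\mathbb R^q$ so that $P_2$ projects onto the first $d_2$ axes. Put $\mathbf y=(\sigma|Z_1|,Z_2,\dots,Z_q)$, where the $Z_i$ are standard normal and independent of each other and of $(\xi,\sigma)$.

Since $E\sigma=0$, the vector $\mathbf y$ is standard Gaussian. Both equations in (1) hold. Only the first column of $R$ is nonzero, and so

$$\rho_1^2-\tilde\rho_1^2=|EQ\xi y_1|^2=\frac{|EQ\xi h_T|^2}{2\pi T^2}\ge\frac d{cp}.\qquad\square$$

Exchanging the two views gives the same lower bound in $d_2/q$. In particular, the loss need not vanish when a reduced dimension is a small fixed fraction of the original one.

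### B. Linearity fails long before S-CCA does

Let $h_i=(P\xi)_i^2-P_{ii}$. Independence and (3) give

$$E\sum_i(Q\xi)_ih_i=\mu_3\Big(|\mathbf b|^2-\sum_{i,j}P_{ij}^3\Big),\qquad\sum_iEh_i^2\le12|\mathbf b|^2.$$

The sum $\sum_{i,j}P_{ij}^3$ is nonnegative by the Schur product theorem. Its off-diagonal terms have mean zero by symmetry, so its mean is at most $15d^3/p^2$. Also $|\mathbf b|^2\ge d^2/p$. The Markov and Cauchy–Schwarz inequalities now show that, with probability at least $1-30d/p$,

$$\mathrm{tr}\,M_\xi(P)\ge\frac{\mu_3^2d^2}{48p}.$$

Thus, for $\sqrt p\ll d\ll p$, the mean squared deviation of $E(\xi|P\xi)$ from linearity diverges, while the leakage tends to zero. Theorem 2 cannot be obtained by sharpening a mean-square estimate of the Hall–Li type.

### C. Some subspaces must be excluded

Let $P$ project onto $(1,2,0,\dots,0)^T$. Then $E[Q\xi\,|P\xi|^2]=\mu_3Q\mathbf b\ne0$, so $\nu_\xi(P)$ is positive and does not depend on $p$.

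Let $u$ be a leading unit eigenvector of $M_\xi(P)$. Take $y_1=u^TE(Q\xi|P\xi)$, complete $\mathbf y$ with independent noise, and let $B_2$ select the first coordinate. Then (1) holds, $\tilde\rho_1=0$ and $\rho_1^2=\nu_\xi(P)$. So Theorem 1 is attained with equality, and the exceptional sets in Theorem 2 cannot be dropped.

## V. Conclusions

The guarantee of [2] does not depend on linear regressions in an essential way. For log-concave views and most subspaces, the sufficiency equations alone preserve the canonical correlations asymptotically, throughout the optimal range $d_1=o(p)$, $d_2=o(q)$. For uniformly log-concave views, the worst-case loss at typical subspaces has the exact order $d_1/p+d_2/q$.

We have not determined whether the logarithmic factors in (12) are necessary. Like Theorem 1 of [2], our results concern the population problem, and they do not address the estimation of $B_1$ and $B_2$.
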